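\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=25mm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\Par}{Par}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{{\bm x}}
\newcommand{\w}{{\bm w}}
\newcommand{\y}{{\bm y}}
\newcommand{\z}{{\bm z}}
\newcommand{\bF}{{\bm F}}
\newcommand{\bL}{{\bm L}}
\newcommand{\bU}{{\bm U}}
\newcommand{\one}{{\bm 1}}

\begin{document}
\begin{center}
{\Large A Short Proof of the Guarantees for Bounding Box-based\\[1mm]
Multi-objective Bayesian Optimization of Risk Measures}

\vspace{4mm}
Claude. Autonomous unpublished manuscript
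\end{center}

\begin{abstract}
In this study, we give a short, self-contained proof of the accuracy and termination guarantees of Inatsu, Takeno, Hanada, Iwata and Takeuchi for multi-objective Bayesian optimization (MOBO) of risk measures under input uncertainty (IU).
The maximum of their acquisition function bounds the thickness of a strip that contains the true Pareto front (PF) and the true values of all reported designs.
A diagonal segment through any point of this strip must cross both the true front and the front of the reported designs.
This bounds both parts of the error measure at once, with or without approximation errors.
A single monotonicity inequality then replaces the separate calculations for individual risk measures.
As by-products, we obtain a linear width bound for the standard deviation, and a termination bound that tends to zero for uniformly distributed uncontrollable inputs under the Gaussian kernel.
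\end{abstract}

\section{Introduction}
In this study, we revisit the theory of Pareto optimization under IU.
There are $M$ costly black-box functions $f^{(m)}(\x,\w)$ of a design variable $\x\in\X$ and a random environmental variable $\w\in\Omega$.
A risk measure, such as a mean, a worst case or a quantile over $\w$, turns each of them into a function $F^{(m)}(\x)$.
The task is to locate the PF of
\[
\bF(\x)=(F^{(1)}(\x),\ldots,F^{(M)}(\x)),\qquad \x\in\X,
\]
from few noisy evaluations of the $f^{(m)}$.

\citet{source} address this task with Gaussian process (GP) models.
Their algorithm encloses each $\bF(\x)$ in a box, and queries the design whose upper corner is farthest from the region dominated by the lower corners.
Their main result has two halves.
With high probability, this largest distance bounds the error of the reported set.
For many risk measures, it also falls below a given tolerance within an explicit number of steps.

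We prove this result by a simpler route.
Let $D$ be the region dominated by the lower corners, let $\one=(1,\ldots,1)$, and let $r$ exceed the largest distance above.
The regions whose boundaries we must compare all lie between $D$ and \emph{its own translate} $D+r\one$.
For a point $\y$ of the strip between these two sets, the segment from $\y-r\one$ to $\y+r\one$ therefore meets each of those boundaries.
No other geometry is needed.
The original proof instead uses the region dominated by the upper corners as the outer set, and compares max--min distances among four fronts.
It leaves those comparisons to the reader, and one of them does not follow from the set inclusions alone (Section~\ref{sec:error}).
Table~\ref{tab:compare} compares the two arguments.
This paper contributes the following:
\begin{itemize}
\item We derive the accuracy guarantee, with and without approximation errors, from the connectedness of a segment.
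\item We bound the box widths by one inequality, and improve the bounds for the standard deviation and the variance.
\item We shorten the termination proof for uncontrollable inputs, and remove the factor that keeps the original bound from vanishing for uniform inputs.
\end{itemize}
The main text covers Theorems 4.1--4.5 and Tables 2 and 3 of \citet{source}, in the numbering of the arXiv version.
Appendix~\ref{app:ext} covers their extensions, where one constant has to be corrected.

\paragraph{Related Work}
The algorithm, the error measure and the guarantees are due to \citet{source}, and we know of no other proof of these guarantees.
\citet{inatsu25} reuses their intervals in a randomized single-objective method.
\citet{nguyen26} bound a two-sided additive error for a different MOBO algorithm on finite domains.

Comparing fronts by a shift along $\one$ is a classical idea, which defines the additive $\epsilon$-indicator \citep{zitzler}.
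Bands below the true front appear in the accuracy notions of \citet{zuluaga} and \citet{iwazaki}, and \citet{kamble} express a Hausdorff distance through such shifts.
The closest relative of our strip is the enclosure used in deterministic branch-and-bound \citep{eichfelder}, whose width \citet{warnow} compares with the $\epsilon$-indicator.
None of these results is needed below.

Our width inequality is the familiar argument that a monotone map commuting with the addition of constants is nonexpansive \citep{crandall,follmer}.
Two further ingredients are standard, and we claim no new idea for them.
They are the information gain estimate \citep{srinivas} and the GP confidence bound \citep{abbasi,chowdhury}.
\citet{source} use both, and we include their proofs for completeness.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs}\label{tab:compare}
\begin{tabular}{p{3.5cm}||p{6.2cm}|p{4.6cm}}\hline\hline
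 & \citet{source} & This paper\\\hline
Accuracy & Max--min comparisons among four fronts & A segment meets a boundary\\
Errors in the boxes & The comparisons are repeated & One set is translated\\
Box widths & Case by case, with a variance estimate from \citet{iwazaki} & One monotonicity inequality\\
Termination & Information gain & The same\\
Uncontrollable inputs & Sum over a separated set, with a lemma from \citet{kirschner} & One ball and Ville's inequality\\\hline\hline
\end{tabular}
\end{table}

\section{Preliminary}
\paragraph{Problem Setup}
Let $\X$ and $\Omega$ be nonempty compact subsets of Euclidean spaces, and write $\z=(\x,\w)$ and $[M]=\{1,\ldots,M\}$.
The $t$-th query $\z_t=(\x_t,\w_t)$ is chosen measurably from the past.
It returns $f^{(m)}(\z_t)+\varepsilon^{(m)}_t$ for every $m\in[M]$, with independent noises $\varepsilon_t^{(m)}\sim\mathcal N(0,\varsigma_m^2)$ and $\varsigma_m>0$.
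In the main text the algorithm may choose $\w_t$; this is the \emph{simulator setting}.
A risk measure $\rho^{(m)}$ assigns a real number to each bounded measurable function on $\Omega$, and $F^{(m)}(\x)=\rho^{(m)}(f^{(m)}(\x,\cdot))$.

Vectors are ordered coordinatewise.
We write $\cl$, $\inte$ and $\partial$ for closure, interior and boundary.
For $A\subset\mathbb R^M$, put
\begin{gather*}
\Dom(A)=\{\y\mid \y\le\y'\text{ for some }\y'\in A\},\qquad \Par(A)=\partial\Dom(A),\\
\dist(\y,A)=\inf_{\y'\in A}\|\y-\y'\|_\infty .
\end{gather*}
The true PF is $Z^*=\Par(\bF(\X))$.
The set $\Dom(A)$ is \emph{downward closed}: with any point, it contains all smaller points.
Translating a small ball shows that its interior is downward closed as well.

\paragraph{Regularity Assumption}
Throughout, $f^{(m)}$ has norm at most $B_m$ in the reproducing kernel Hilbert space (RKHS) of a kernel $k^{(m)}$ with $k^{(m)}(\z,\z)\le1$.
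In particular, $|f^{(m)}|\le B_m$.

\paragraph{Gaussian Process Model}
We suppress $m$ in this paragraph.
Let ${\bm K}_t$ be the kernel matrix of $\z_1,\ldots,\z_t$, let ${\bm k}_t(\z)=(k(\z,\z_i))_{i\le t}$, and let ${\bm o}_t$ be the vector of observations.
The prior $\mathcal{GP}(0,k)$ gives the posterior mean and variance
\begin{align*}
\mu_t(\z)&={\bm k}_t(\z)^\top({\bm K}_t+\varsigma^2{\bm I})^{-1}{\bm o}_t,\\
\sigma_t^2(\z)&=k(\z,\z)-{\bm k}_t(\z)^\top({\bm K}_t+\varsigma^2{\bm I})^{-1}{\bm k}_t(\z)\in[0,1].
\end{align*}
Taking one Schur complement for each query gives
\begin{equation}\label{eq:det}
\det({\bm I}+\varsigma^{-2}{\bm K}_t)=\prod_{i=1}^{t}\bigl(1+\varsigma^{-2}\sigma_{i-1}^2(\z_i)\bigr).
\end{equation}
The maximum information gain $\kappa_t$ is the supremum of half the logarithm of \eqref{eq:det} over all $\z_1,\ldots,\z_t$.
It is nondecreasing in $t$.

\section{Analyzed Method}
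In this section, we recall the algorithm of \citet{source}.
It performs the following steps for $t=0,1,2,\ldots$.

\subsection{Credible Interval and Bounding Box}
Given parameters $\beta_{m,t}\ge0$, let $l_t^{(m)}=\mu_t^{(m)}-\beta_{m,t+1}^{1/2}\sigma_t^{(m)}$ and $u_t^{(m)}=\mu_t^{(m)}+\beta_{m,t+1}^{1/2}\sigma_t^{(m)}$.
For each $\x$, the algorithm computes a box with lower corner $\bL_t(\x)$ and upper corner $\bU_t(\x)$.
Their coordinates must satisfy
\begin{equation}\label{eq:box}
L_t^{(m)}(\x)\le\rho^{(m)}(g)\le U_t^{(m)}(\x)
\quad\text{whenever}\quad l_t^{(m)}(\x,\cdot)\le g\le u_t^{(m)}(\x,\cdot).
\end{equation}
Table~\ref{tab:risk} lists the original intervals in a compact notation.
There, $l$ and $u$ stand for $l_t^{(m)}(\x,\cdot)$ and $u_t^{(m)}(\x,\cdot)$, and $\mathbb E$, $\mathbb P$ and $\|\cdot\|_{L^j}$ refer to the law of $\w$.
We define $d^-(\w)$ and $d^+(\w)$ as the minimum and maximum of $|s|$ over
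\begin{equation}\label{eq:centered}
s\in[\,l(\w)-\mathbb Eu,\ u(\w)-\mathbb El\,].
\end{equation}
Thus $d^-$ is zero if this interval contains zero, and is the smaller absolute endpoint otherwise.
This is the quantity written with the function STR in the original table.
For conditional value-at-risk we use the integral form, as the original proof does.

\begin{table}[t]
\centering\small
\caption{Intervals and width functions for risk measures}\label{tab:risk}
\begin{tabular}{l||c|c|c}\hline\hline
Risk measure & $\rho(g)$ & Endpoints & $q^{(m)}(a)$\\\hline
Bayes risk & $\mathbb Eg$ & $\rho(l),\ \rho(u)$ & $a$\\
Worst case, best case & $\inf g$, \ $\sup g$ & $\rho(l),\ \rho(u)$ & $a$\\
Value-at-risk $v_\alpha(g)$ & $\inf\{s\mid\mathbb P(g\le s)\ge\alpha\}$ & $\rho(l),\ \rho(u)$ & $a$\\
Conditional value-at-risk & $\alpha^{-1}\int_0^\alpha v_{s}(g)\,{\rm d}s$ & $\rho(l),\ \rho(u)$ & $a$\\
Probabilistic threshold & $\mathbb P(g\ge\theta)$ & $\rho(l),\ \rho(u)$ & none\\\hline
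Mean absolute deviation & $\|g-\mathbb Eg\|_{L^1}$ & $\|d^\pm\|_{L^1}$ & $2a$\\
Standard deviation & $\|g-\mathbb Eg\|_{L^2}$ & $\|d^\pm\|_{L^2}$ & $2a$\\
Variance & $\|g-\mathbb Eg\|^2_{L^2}$ & $\|d^\pm\|^2_{L^2}$ & $4B_ma+4a^2$\\\hline
Distributionally robust & $\inf_P\rho_P(g)$ & $\inf_PL_P,\ \inf_PU_P$ & $q_0(a)$\\
Weighted sum & $\sum_j c_j\rho_j(g)$ & $\sum_jc_jL_j,\ \sum_jc_jU_j$ & $\sum_jc_jq_j(a)$\\
Monotone $K$-Lipschitz map & $\psi(\rho_1(g))$ & $\psi(L_1),\ \psi(U_1)$ & $Kq_1(a)$\\\hline
\multicolumn{4}{c}{$\alpha\in(0,1)$ and $c_j\ge0$; \ $\rho_j$ has interval $[L_j,U_j]$ and width function $q_j$;}\\
\multicolumn{4}{c}{$\rho_P$ has interval $[L_P,U_P]$ and a width function $q_0$ common to all candidate laws $P$.}\\\hline\hline
\end{tabular}
\end{table}

\subsection{Pareto Front Estimation}
The reported set and the region dominated by its lower corners are
\[
\hat\Pi_t=\{\x\in\X\mid\bL_t(\x)\in\Par(\bL_t(\X))\},\qquad D_t=\Dom(\bL_t(\hat\Pi_t)).
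\]
Since $D_t\subset\Dom(\bL_t(\X))$, we have
\begin{equation}\label{eq:nd}
\bL_t(\x)\notin\inte D_t\qquad(\x\in\hat\Pi_t).
\end{equation}
As in the original analysis, the optima that define the algorithm are taken to be attained.
For $\hat\Pi_t$, this means that
\begin{equation}\label{eq:cover}
\bL_t(\x)\in D_t\qquad(\x\in\X).
\end{equation}
This is automatic if $\bL_t(\X)$ is compact: among its points above $\bL_t(\x)$, one with the largest coordinate sum lies on $\Par(\bL_t(\X))$.

\subsection{Acquisition Function}
The points $\x_{t+1}$ and $\w_{t+1}$ maximize, in this order,
\[
a_t(\x)=\dist(\bU_t(\x),D_t),\qquad
b_t(\w)=\sum_{m=1}^M2\beta_{m,t+1}^{1/2}\sigma_t^{(m)}(\x_{t+1},\w).
\]
The termination guarantee involves a nondecreasing function $q$ such that
\begin{equation}\label{eq:q}
\|\bU_t(\x_{t+1})-\bL_t(\x_{t+1})\|_\infty\le q(\sup b_t)\qquad(t\ge0).
\end{equation}

\subsection{Stopping Condition}
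Given $\epsilon>0$, the algorithm returns $\hat\Pi_t$ at the first $t$ with $a_t(\x_{t+1})\le\epsilon$.
For the analysis we let the loop continue, so that all quantities are defined for every $t$.

\section{Theoretical Analysis}
In this section, we state the guarantees and the lemma on which our argument rests.
All proofs are in Appendix~\ref{app:proofs}.
The error measure is the \emph{inference discrepancy} $I_t=\max\{I_t^{(i)},I_t^{(ii)}\}$, where
\[
I_t^{(i)}=\sup_{\y\in Z^*}\dist\bigl(\y,\Par(\bF(\hat\Pi_t))\bigr),\qquad
I_t^{(ii)}=\sup_{\y\in\bF(\hat\Pi_t)}\dist(\y,Z^*).
\]
Let $\mathcal E$ be the event that $l_t^{(m)}\le f^{(m)}\le u_t^{(m)}$ on $\X\times\Omega$ for all $t\ge0$ and $m\in[M]$.
Fix $\delta\in(0,1)$, and throughout this section set
\begin{gather*}
\beta_{m,t}^{1/2}=B_m+\sqrt{2\bigl(\kappa_t^{(m)}+\log(M/\delta)\bigr)},\\
C_m=\frac{8M}{\log(1+\varsigma_m^{-2})},\qquad
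s_t=\sqrt{\frac{\sum_{m=1}^MC_m\beta_{m,t+1}\kappa^{(m)}_{t+1}}{t+1}} .
\end{gather*}
Probability enters only through the following known bound.

\begin{lemma}[\citealp{abbasi}]\label{lem:conf}
The event $\mathcal E$ has probability at least $1-\delta$.
\end{lemma}

The geometric lemma holds for arbitrary sets.

\begin{lemma}\label{lem:strip}
Let $D\subset\mathbb R^M$ and $r\ge0$, and define the strip $S=\cl(D+r\one)\setminus\inte D$.
If $D\subset A\subset D+r\one$, then $\partial A\subset S$, and $\dist(\y,\partial A)\le r$ for every $\y\in S$.
\end{lemma}

The main theorem combines Theorems 4.1 and 4.2 of \citet{source}.

\begin{theorem}\label{thm:main}
Let the boxes satisfy \eqref{eq:box}.
\begin{enumerate}
\item[(a)] On $\mathcal E$, we have $I_t\le a_t(\x_{t+1})$ for all $t\ge0$.
In particular, the returned set has inference discrepancy at most $\epsilon$.
\item[(b)] On every run satisfying \eqref{eq:q}, we have $\min_{0\le i\le t}a_i(\x_{i+1})\le q(s_t)$ for all $t\ge0$.
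In particular, if $q(s_T)\le\epsilon$, the algorithm stops after at most $T$ queries.
\end{enumerate}
\end{theorem}

The next theorem verifies the hypotheses for concrete risk measures.

\begin{theorem}\label{thm:width}
All intervals in Table~\ref{tab:risk} satisfy \eqref{eq:box}.
If every $\rho^{(m)}$ has a width function $q^{(m)}$ in the table, then \eqref{eq:q} holds on $\mathcal E$ with $q=\max_mq^{(m)}$.
\end{theorem}

The original width functions are $8B_ma+5a^2$ for the variance and its square root for the standard deviation.
Ours are smaller, and the other entries are unchanged.
If $\kappa_t^{(m)}=o(\sqrt t)$ for all $m$, then $s_t\to0$.
For the risk measures with a width function, the algorithm then returns an $\epsilon$-accurate set after finitely many queries, with probability at least $1-\delta$.
For example, in input dimension $d$ the information gain is $O(d\log t)$ for the linear kernel and $O((\log t)^{d+1})$ for the Gaussian kernel \citep[Theorem~5]{srinivas}.

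\subsection{Theoretical Error Analysis}\label{sec:error}
We now allow every step to be inexact.
The set $\hat\Pi_t$ is any nonempty set satisfying \eqref{eq:nd}, still with $D_t=\Dom(\bL_t(\hat\Pi_t))$.
In other words, no reported lower corner is strictly below another in every coordinate.
We drop \eqref{eq:box}, \eqref{eq:cover} and exact maximization.
In their place we assume the error inequalities of \citet{source}: for some nonnegative constants, and for all $t,m,\x$ and $g$ as in \eqref{eq:box},
\begin{gather}
L_t^{(m)}(\x)-\epsilon_{\rm lcb}\le\rho^{(m)}(g)\le U_t^{(m)}(\x)+\epsilon_{\rm ucb},\label{eq:e1}\\
\sup_{\y\in\partial D_t}\dist\bigl(\y,\Par(\bL_t(\X))\bigr)\le\epsilon_{\rm PF},\label{eq:e2}\\
\sup a_t\le a_t(\x_{t+1})+\epsilon_{\X},\qquad \sup b_t\le b_t(\w_{t+1})+\epsilon_\Omega.\label{eq:e3}
\end{gather}

\begin{theorem}\label{thm:error}
Under these assumptions, the following hold for all $t\ge0$.
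\begin{enumerate}
\item[(a)] On $\mathcal E$, we have $I_t\le a_t(\x_{t+1})+\epsilon_{\rm lcb}+\epsilon_{\rm ucb}+\epsilon_{\X}$.
\item[(b)] On every run satisfying \eqref{eq:q}, we have $\min_{0\le i\le t}a_i(\x_{i+1})\le\epsilon_{\rm PF}+q(\epsilon_\Omega+s_t)$.
\end{enumerate}
\end{theorem}

These are the bounds of Theorems 4.4 and 4.5 of \citet{source}.
Those statements leave \eqref{eq:nd} implicit in the notion of an approximate Pareto set, but it cannot be omitted.
Take $\X=[0,1]$, $\bF(x)=(x,x)$ and $\hat\Pi_t=\{0,1\}$.
Then $I_t^{(ii)}=1$, although $\sup a_t\le2\eta$ whenever the boxes contain the true values and have edges of length at most $\eta$.

\section{Conclusion}
We have reduced the accuracy of bounding box-based MOBO to one crossing argument, and the width estimates for its risk measures to one monotonicity inequality.
Together with the usual information gain estimate, these give the main result of \citet{source} with the same or smaller bounds.

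Two limitations of the original theory remain.
First, the bound $s_t$ tends to zero only when the information gain grows more slowly than $\sqrt t$.
Second, the probabilistic threshold has an accuracy guarantee but no termination guarantee.

\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori(2013)]{abbasi}
Abbasi-Yadkori, Y. (2013).
{\em Online Learning for Linearly Parametrized Control Problems}.
PhD thesis, University of Alberta.

\bibitem[Chowdhury and Gopalan(2017)]{chowdhury}
Chowdhury, S.~R. and Gopalan, A. (2017).
On kernelized multi-armed bandits.
In {\em ICML}, pages 844--853.

\bibitem[Crandall and Tartar(1980)]{crandall}
Crandall, M.~G. and Tartar, L. (1980).
Some relations between nonexpansive and order preserving mappings.
{\em Proceedings of the American Mathematical Society}, 78:385--390.

\bibitem[Eichfelder et~al.(2021)]{eichfelder}
Eichfelder, G., Kirst, P., Meng, L., and Stein, O. (2021).
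A general branch-and-bound framework for continuous global multiobjective optimization.
{\em Journal of Global Optimization}, 80:195--227.

\bibitem[F\"ollmer and Schied(2016)]{follmer}
F\"ollmer, H. and Schied, A. (2016).
{\em Stochastic Finance: An Introduction in Discrete Time}, 4th edition, Chapter~4.
De Gruyter.

\bibitem[Inatsu(2025)]{inatsu25}
Inatsu, Y. (2025).
Bayesian optimization of robustness measures under input uncertainty: A randomized Gaussian process upper confidence bound approach.
{\em Transactions on Machine Learning Research}. arXiv:2504.03172.

\bibitem[Inatsu et~al.(2024)]{source}
Inatsu, Y., Takeno, S., Hanada, H., Iwata, K., and Takeuchi, I. (2024).
Bounding box-based multi-objective Bayesian optimization of risk measures under input uncertainty.
In {\em AISTATS}, PMLR 238, pages 4564--4572. arXiv:2301.11588.

\bibitem[Iwazaki et~al.(2021)]{iwazaki}
Iwazaki, S., Inatsu, Y., and Takeuchi, I. (2021).
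Mean-variance analysis in Bayesian optimization under uncertainty.
In {\em AISTATS}, PMLR 130, pages 973--981.

\bibitem[Kamble et~al.(2016)]{kamble}
Kamble, V., Loiseau, P., and Walrand, J. (2016).
An approximate dynamic programming approach to adversarial online learning.
arXiv:1603.04981.

\bibitem[Kirschner and Krause(2018)]{kirschner}
Kirschner, J. and Krause, A. (2018).
Information directed sampling and bandits with heteroscedastic noise.
In {\em COLT}, PMLR 75, pages 358--384.

\bibitem[Nguyen et~al.(2026)]{nguyen26}
Nguyen, Q.~P., Gupta, S., Low, B. K.~H., Jaillet, P., and Venkatesh, S. (2026).
Optimistic predicate logic: Rethinking multi-objective Bayesian optimization.
arXiv:2612.02926.

\bibitem[Srinivas et~al.(2010)]{srinivas}
Srinivas, N., Krause, A., Kakade, S.~M., and Seeger, M. (2010).
Gaussian process optimization in the bandit setting: No regret and experimental design.
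In {\em ICML}, pages 1015--1022.

\bibitem[Ville(1939)]{ville}
Ville, J. (1939).
{\em \'Etude critique de la notion de collectif}.
Gauthier-Villars.

\bibitem[Warnow(2026)]{warnow}
Warnow, L. (2026).
A common quality theory for approximations of the nondominated set in multi-objective optimization.
arXiv:2612.38840.

\bibitem[Zitzler et~al.(2003)]{zitzler}
Zitzler, E., Thiele, L., Laumanns, M., Fonseca, C.~M., and Grunert da Fonseca, V. (2003).
Performance assessment of multiobjective optimizers: An analysis and review.
{\em IEEE Transactions on Evolutionary Computation}, 7(2):117--132.

\bibitem[Zuluaga et~al.(2016)]{zuluaga}
Zuluaga, M., Krause, A., and P\"uschel, M. (2016).
$\varepsilon$-PAL: An active learning approach to the multi-objective optimization problem.
{\em Journal of Machine Learning Research}, 17(1):3619--3650.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Extension}\label{app:ext}
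In this section, we cover the more general setup in Appendix~A of \citet{source}.
The results of the main text do not depend on it.

\subsection{Extension of Problem Setup}
We make the following changes:
\begin{itemize}
\item Each of the $M$ functions may carry several risk measures, so $\bF$, $\bL_t$ and $\bU_t$ may have more than $M$ coordinates.
\item The law $P_{\x}$ of $\w$ and its range $\Omega_{\x}\subset\Omega$ may depend on $\x$.
The domain of $b_t$ is $\Omega_{\x_{t+1}}$.
\item Given the past and the query $\z$, the noise satisfies $\mathbb E\exp(s\varepsilon^{(m)})\le\exp(s^2\tau_m^2(\z)/2)$ for all real $s$, where $0<\underline\tau\le\tau_m(\z)\le\bar\tau$.
The GP model uses the noise variance $\tau_m^2(\z)$ and the kernel $k^{(m)}/\lambda_m$ for some $\lambda_m>0$.
\item In the \emph{uncontrollable setting}, $\w_{t+1}$ is drawn from $P_{\x_{t+1}}$ and then observed.
\end{itemize}
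Now ${\bm K}_t$ is the matrix of the rescaled kernel, and ${\bm\Sigma}_t={\rm diag}(\tau^2(\z_i))_{i\le t}$ replaces $\varsigma^2{\bm I}$.
The identity \eqref{eq:det}, which defines $\kappa_t$, becomes
$\det({\bm I}+{\bm\Sigma}_t^{-1}{\bm K}_t)=\prod_{i\le t}(1+\sigma_{i-1}^2(\z_i)/\tau^2(\z_i))$.
We allow any $\beta_{m,t}$ that is nondecreasing in $t$, and we put
\begin{equation}\label{eq:C}
C_m=\frac{8M}{\lambda_m\log(1+\lambda_m^{-1}\bar\tau^{-2})}.
\end{equation}
The constant printed by \citet{source} is $8M/\log(1+\lambda_m^{-1}\underline\tau^{-2})$.
It equals \eqref{eq:C} when $\lambda_m=1$ and $\underline\tau=\bar\tau$.
It cannot be right in general, because decreasing the lower bound $\underline\tau$ to zero leaves the run unchanged but sends that constant to zero.

\subsection{Theoretical Analysis}
\begin{theorem}\label{thm:ext}
In the extended simulator setting, Theorems~\ref{thm:main}--\ref{thm:error} hold with \eqref{eq:C}.
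Theorems~\ref{thm:main}(a), \ref{thm:width} and \ref{thm:error}(a) also hold in the uncontrollable setting, with no condition on $b_t(\w_{t+1})$.
In both settings, $\mathcal E$ has probability at least $1-\delta$ if, for all $m$ and $t$,
\begin{equation}\label{eq:beta}
\beta_{m,t+1}^{1/2}\ge\sqrt{\lambda_m}B_m+\sqrt{\log\det\bigl({\bm I}+({\bm\Sigma}^{(m)}_t)^{-1}{\bm K}^{(m)}_t\bigr)+2\log(M/\delta)}.
\end{equation}
\end{theorem}

\paragraph{Uncontrollable Setting}
For termination, we use the following condition.

\begin{condition}\label{cond}
Every $\sigma_t^{(m)}(\x,\cdot)$ is $L_\sigma$-Lipschitz in the $\ell_1$ distance.
For each $\zeta>0$, there is $p_\zeta>0$ such that, for all $\x$, every $\ell_1$ ball of radius $3\zeta/2$ centered in $\Omega_{\x}$ has $P_{\x}$-probability at least $p_\zeta$.
\end{condition}

\citet{source} assume Lipschitz continuity too.
They require probability at least $p_\zeta$ for the balls of radius $\zeta/2$ around a maximal $\zeta$-separated subset of $\Omega_{\x}$.
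Each of our balls contains one of theirs, so their assumptions imply Condition~\ref{cond} with the same $p_\zeta$.

\begin{theorem}[Uncontrollable setting]\label{thm:unc}
Assume Condition~\ref{cond} and \eqref{eq:e2}, and fix $\zeta_1,\zeta_2,\ldots>0$.
Let $J=M\max\{1,\lambda_1^{-1},\ldots,\lambda_M^{-1}\}$ and $C=M\max_mC_m$.
For $n=t+1$, write $\beta=\max_m\beta_{m,n}$, $\kappa=\max_m\kappa_n^{(m)}$, $p=\min_{i\le n}p_{\zeta_i}$ and
\[
\hat s_t=\frac{3ML_\sigma\beta^{1/2}}{n}\sum_{i=1}^n\zeta_i+\frac{4J\beta^{1/2}\log(1/\delta)}{pn}+\frac2p\sqrt{\frac{C\beta\kappa}{n}} .
\]
Outside an event of probability at most $\delta$, every run satisfying \eqref{eq:q} has
$\min_{0\le i\le t}a_i(\x_{i+1})\le\epsilon_{\rm PF}+q(\hat s_t)$ for all $t\ge0$.
\end{theorem}

After the correction \eqref{eq:C}, each term is at most its counterpart in Theorems A.6 and A.8 of \citet{source}.
Their first term has $2(1+p^{-1})$ in place of $3$, and it does not vanish in their example of a uniform law on $[0,1]$.
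For the uniform law on $[0,1]^d$, we may take $p_\zeta$ proportional to $\zeta^d$ for $\zeta\le1$.
The choice $\zeta_i=i^{-1/(2d+2)}$ then gives $\hat s_t=O\bigl(\sqrt{\beta(1+\kappa)}\,n^{-1/(2d+2)}\bigr)$.
This tends to zero when $\beta$ and $\kappa$ are polylogarithmic, as they are for the Gaussian kernel with equality in \eqref{eq:beta}.

\section{Proofs}\label{app:proofs}
In this section, we prove every result stated above.
The argument for the main theorem occupies the first two subsections.

\subsection{Proof of Lemma~\ref{lem:strip}}
The first claim holds because $\partial A=\cl A\setminus\inte A$.
For $\y\in S$, we have
\[
\y-r\one\in\cl D\subset\cl A,\qquad \y+r\one\notin\inte(D+r\one)\supset\inte A.
\]
The segment joining these two points is thus contained in neither of the disjoint open sets $\mathbb R^M\setminus\cl A$ and $\inte A$.
Being connected, it meets $\partial A$.
All its points are within distance $r$ of $\y$. \qed

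\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Accuracy}
On $\mathcal E$, \eqref{eq:box} gives $\bL_t\le\bF\le\bU_t$.
Let $r>a_t(\x_{t+1})=\max a_t$.
For each $\x$, some $\y\in D_t$ is within distance $r$ of $\bU_t(\x)$, so $\bF(\x)\le\y+r\one$.
Hence, with $D=D_t$,
\begin{equation}\label{eq:sandwich}
D\subset\Dom(\bF(\hat\Pi_t))\subset\Dom(\bF(\X))\subset D+r\one .
\end{equation}
By Lemma~\ref{lem:strip}, the strip $S$ contains $Z^*$, and every point of $S$ is within distance $r$ of both $Z^*$ and $\Par(\bF(\hat\Pi_t))$.
The strip also contains $\bF(\x)$ for $\x\in\hat\Pi_t$.
Indeed, if $\bF(\x)$ were in $\inte D$, so would be the smaller point $\bL_t(\x)$, contrary to \eqref{eq:nd}.
Thus $I_t\le r$, and we let $r$ decrease to $a_t(\x_{t+1})$.

\paragraph{Termination}
By \eqref{eq:cover} and \eqref{eq:q}, $a_i(\x_{i+1})\le q(b_i(\w_{i+1}))$.
It remains to find $i\le t$ with $b_i(\w_{i+1})\le s_t$.
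Put $v_{m,i}=\sigma_i^{(m)}(\z_{i+1})^2\in[0,1]$.
Concavity gives $v\log(1+c)\le\log(1+cv)$ for $v\in[0,1]$ and $c>0$.
Taking $c=\varsigma_m^{-2}$ and summing with \eqref{eq:det}, we get
\begin{equation}\label{eq:gain}
4M\sum_{i=0}^tv_{m,i}\le C_m\kappa_{t+1}^{(m)}.
\end{equation}
By the Cauchy--Schwarz inequality and the monotonicity of $\beta_{m,t}$,
\begin{equation}\label{eq:sum}
\sum_{i=0}^tb_i(\w_{i+1})^2\le\sum_{m=1}^M\beta_{m,t+1}\,4M\sum_{i=0}^tv_{m,i}\le(t+1)s_t^2 .
\end{equation}
The smallest term on the left is therefore at most $s_t^2$. \qed

\subsection{Proof of Theorem~\ref{thm:width}}
Suppose that $u-l\le a$ on $\Omega$ for a constant $a$.
Let $\phi$ be a monotone functional with $\phi(h+c)\le\phi(h)+c$ for constants $c\ge0$.
Then
\begin{equation}\label{eq:chain}
h^-\le h\le h^+\le h^-+c\quad\Longrightarrow\quad\phi(h^-)\le\phi(h)\le\phi(h^+)\le\phi(h^-)+c .
\end{equation}
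This gives an interval and a bound on its length together.

Means, infima, suprema, quantiles and averages of quantiles are monotone and commute with adding constants.
For them, apply \eqref{eq:chain} to $l\le g\le u\le l+a$.
The probabilistic threshold is monotone, which is all that \eqref{eq:box} requires.

The interval \eqref{eq:centered} contains $g(\w)-\mathbb Eg$ and has length at most $2a$.
Hence $0\le d^-\le|g-\mathbb Eg|\le d^+\le d^-+2a$.
Apply \eqref{eq:chain} to the $L^1$ and $L^2$ norms, which have both properties on nonnegative functions.
This settles the two deviations.
Squaring gives an interval for the variance of length at most $4a\|d^-\|_{L^2}+4a^2$.
On $\mathcal E$ we may take $g=f^{(m)}(\x,\cdot)$, so $\|d^-\|_{L^2}\le\|g-\mathbb Eg\|_{L^2}\le\|g\|_{L^2}\le B_m$.

Inequalities of the form $L\le\rho(g)\le U\le L+q(a)$ are preserved by nonnegative combinations, and by infima when $q$ is common.
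A monotone $K$-Lipschitz map sends an interval between the images of its endpoints, and multiplies its length by at most $K$.
This gives the last three rows.

Finally, at $\x=\x_{t+1}$ we may take $a=\sup b_t$ for every $m$, which yields \eqref{eq:q}. \qed

\subsection{Proof of Theorem~\ref{thm:error}}
\paragraph{Accuracy}
Let $D=D_t-\epsilon_{\rm lcb}\one$, and let $r$ exceed the claimed bound.
By \eqref{eq:e3}, each $\bU_t(\x)$ is within distance $r-\epsilon_{\rm lcb}-\epsilon_{\rm ucb}$ of some $\y\in D_t$.
On $\mathcal E$, \eqref{eq:e1} then gives
\[
\bL_t(\x)-\epsilon_{\rm lcb}\one\le\bF(\x)\le(\y-\epsilon_{\rm lcb}\one)+r\one .
\]
So \eqref{eq:sandwich} holds for this $D$.
By \eqref{eq:nd} and the left inequality, $\bF(\hat\Pi_t)$ misses $\inte D$.
Thus $Z^*$ and $\bF(\hat\Pi_t)$ lie in the strip, and Lemma~\ref{lem:strip} gives $I_t\le r$.

\paragraph{Termination}
We claim that $\dist(\bL_i(\x),D_i)\le\epsilon_{\rm PF}$ for all $\x$.
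If $\bL_i(\x)\notin D_i$, the ray $\{\bL_i(\x)-s\one\mid s\ge0\}$ starts outside $D_i$ and eventually enters it.
It therefore contains a point $\y=\bL_i(\x)-s\one$ of $\partial D_i$.
All points at distance less than $s$ from $\y$ are interior to $\Dom(\bL_i(\X))$, so \eqref{eq:e2} forces $s\le\epsilon_{\rm PF}$.
This proves the claim.
With \eqref{eq:q}, it gives
\begin{equation}\label{eq:step}
a_i(\x_{i+1})\le\epsilon_{\rm PF}+q(\sup b_i).
\end{equation}
Since \eqref{eq:sum} holds for any queries, \eqref{eq:e3} gives $\sup b_i\le\epsilon_\Omega+s_t$ for some $i\le t$. \qed

\subsection{Proof of Lemma~\ref{lem:conf}}\label{app:conf}
\citet{source} quote this lemma without proof.
We recall the standard mixture argument.
It uses the inequality of \citet{ville}: a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

Fix and suppress $m$, and let ${\bm\Sigma}={\bm\Sigma}_t=\varsigma^2{\bm I}$.
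Let $\Lambda_t$ be the ratio of the densities of $\mathcal N(0,{\bm K}_t+{\bm\Sigma})$ and $\mathcal N(0,{\bm\Sigma})$ at ${\bm\varepsilon}=(\varepsilon_1,\ldots,\varepsilon_t)$, with $\Lambda_0=1$.
Conditioning both densities on the first $t-1$ coordinates gives
\[
\Lambda_t/\Lambda_{t-1}=\int\exp\bigl((s\varepsilon_t-s^2/2)/\Sigma_{tt}\bigr)\,\nu({\rm d}s).
\]
Here $\nu$ is a normal law of variance $\sigma_{t-1}^2(\z_t)$, and it is determined before $\varepsilon_t$ is drawn.
The integrand has conditional mean at most $1$, so $\Lambda_t$ is a supermartingale.
With probability at least $1-\delta/M$, therefore, $\Lambda_t\le M/\delta$ for all $t$.

Let $\Phi$ map a function in the RKHS to its values at $\z_1,\ldots,\z_t$, so that ${\bm K}_t=\Phi\Phi^*$.
Put $V={\rm Id}+\Phi^*{\bm\Sigma}^{-1}\Phi$, $\xi=\Phi^*{\bm\Sigma}^{-1}{\bm\varepsilon}$ and $\|h\|_*^2=\langle h,V^{-1}h\rangle\le\|h\|^2$.
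The Woodbury identity gives
\[
\mu_t-f=V^{-1}(\xi-f),\quad
\sigma_t(\z)=\|k(\cdot,\z)\|_*,\quad
\|\xi\|_*^2=\log\det({\bm I}+{\bm\Sigma}^{-1}{\bm K}_t)+2\log\Lambda_t .
\]
By the Cauchy--Schwarz inequality, $|\mu_t(\z)-f(\z)|\le(\|f\|+\|\xi\|_*)\sigma_t(\z)\le\beta_{t+1}^{1/2}\sigma_t(\z)$.
A union bound over $m$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:ext}}
The accuracy proofs use neither the dimension of $\bF$ nor the rule for choosing $\w_t$.
The width proof treats one $\x$ and one risk measure at a time.
For termination, we now have $\lambda_mv_{m,i}\in[0,1]$, so
\[
\lambda_mv_{m,i}\log(1+\lambda_m^{-1}\bar\tau^{-2})\le\log\bigl(1+v_{m,i}/\tau_m^2(\z_{i+1})\bigr).
\]
Summing gives \eqref{eq:gain} with the constant \eqref{eq:C}, and the rest is unchanged.
Finally, Section~\ref{app:conf} applies with the diagonal matrix ${\bm\Sigma}_t$.
The norm of $f^{(m)}$ for the kernel $k^{(m)}/\lambda_m$ is at most $\sqrt{\lambda_m}B_m$, which gives \eqref{eq:beta}. \qed

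\subsection{Proof of Theorem~\ref{thm:unc}}
Let $h_i=\sum_m\sigma_i^{(m)}(\x_{i+1},\cdot)$, which takes values in $[0,J]$, and let $\bar h_i$ be its mean under $P_{\x_{i+1}}$.
On the ball of radius $3\zeta_{i+1}/2$ around any $\w\in\Omega_{\x_{i+1}}$, we have $h_i\ge h_i(\w)-\frac32ML_\sigma\zeta_{i+1}$.
For $i\le t$ this ball has probability at least $p$, so
\begin{equation}\label{eq:ball}
\sup b_i\le2\beta^{1/2}\sup h_i\le\beta^{1/2}\bigl(3ML_\sigma\zeta_{i+1}+2\bar h_i/p\bigr).
\end{equation}
Since $e^{-s}\le1-s/2$ on $[0,1]$, the conditional mean of $\exp(-h_i(\w_{i+1})/J)$ is at most $\exp(-\bar h_i/(2J))$.
Hence $\exp\bigl(J^{-1}\sum_{i=0}^t(\bar h_i/2-h_i(\w_{i+1}))\bigr)$ is a supermartingale.
By Ville's inequality, with probability at least $1-\delta$ we have, for all $t$,
\[
\sum_{i=0}^t\bar h_i\le2J\log(1/\delta)+2\sum_{i=0}^th_i(\w_{i+1})\le2J\log(1/\delta)+\sqrt{nC\kappa}.
\]
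The last step uses the Cauchy--Schwarz inequality and \eqref{eq:gain}.
Averaging \eqref{eq:ball} over $i=0,\ldots,t$ now gives $\sup b_i\le\hat s_t$ for some $i$, and \eqref{eq:step} completes the proof. \qed

\end{document}
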